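# Heavy-tailed change point testing in high dimensions when the noise is stationary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known minimax rates for testing a sparse mean change in heavy-tailed data rest on a least favourable null hypothesis in which the noise distribution itself changes. We ask what heavy tails cost when the noise in each coordinate is independent and identically distributed over time. We determine the minimax rate up to constants for every dimension $p$, sparsity $s$ and sample size $n\ge3$, and for tails ranging from Gaussian to polynomial of any order. It is the Gaussian rate plus an explicit function of the $s^2$ largest noise quantiles.

With $\alpha>4$ moments, stationarity lowers the sparse rate from $s(p/s)^{2/\alpha}$ to $s(p/s^2)^{2/\alpha}$, and moves the boundary between the sparse and dense regimes from $p^{1/2-1/(\alpha-2)}$ to $\sqrt p$. We also obtain the exact rate under Student noise with any number of degrees of freedom. Once $n$ exceeds a constant, a single distribution-free test attains all these rates without knowing the scale or the tails. Adaptation to sparsity, in contrast, has a price: under Student noise with $\alpha>4$ degrees of freedom it is a factor of order $(\log\log p)^{2/\alpha}$.

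## 1 Introduction

We observe $X_t=\theta_t+E_t\in\mathbb R^p$ for $t=1,\dots,n$, and collect these vectors as the columns of $X=\theta+E$. The entries of $E$ are independent. The problem is to test
$$\mathrm H_0:\theta\in\Theta_0(p,n)\qquad\text{against}\qquad \mathrm H_1:\theta\in\Theta(p,n,s,\rho).$$
Here $\Theta_0(p,n)$ consists of the matrices with equal columns. A matrix belongs to $\Theta(p,n,s,\rho)$ if, for some $t_0\in\{1,\dots,n-1\}$, its first $t_0$ columns equal $\mu_1$, the others equal $\mu_2$, and $\Delta:=\mu_1-\mu_2$ satisfies
$$\|\Delta\|_0\le s,\qquad \frac{t_0(n-t_0)}{n}\|\Delta\|_2^2\ge\rho^2 .$$

**Definition 1 (Minimax testing rate).** For a class $\mathcal Q$ of laws of $E$ and a test $\phi$, let $\mathcal R_{\mathcal Q}(\rho,\phi)$ be the sum of the worst-case Type I and Type II error probabilities, and let $\mathcal R_{\mathcal Q}(\rho):=\inf_\phi\mathcal R_{\mathcal Q}(\rho,\phi)$. Fix $\varepsilon\in(0,1/2)$. We call $v^*_{\mathcal Q}$ the minimax testing rate if $\mathcal R_{\mathcal Q}(\rho)\le\varepsilon$ for $\rho^2\ge Cv^*_{\mathcal Q}$ and $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ for $\rho^2\le cv^*_{\mathcal Q}$, where $c,C>0$ do not depend on $(p,n,s)$.

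For standard Gaussian noise, Liu, Gao and Samworth (2021, Theorem 1) prove that the rate is of order
$$v_0:=s\log\Bigl(1+\frac{\sqrt{pL}}{s}\Bigr)+L,\qquad L:=\log\log(8n).\tag{1}$$
Li, Chen, Wang and Yu (2023) study two classes of laws with mean zero and variance one. The sub-Weibull class $\mathcal G_{\alpha,K}$, $0<\alpha\le2$, requires $\mathbb E\exp(|W/K|^\alpha)\le2$. The finite moment class $\mathcal P_{\alpha,K}$, $\alpha\ge2$, requires $\mathbb E|W/K|^\alpha\le1$. They find that heavier tails raise the sparse rate and shrink the sparse regime.

In their model each entry of $E$ has its own law, and their sparse lower bounds use this freedom. Under the least favourable null, the first column of $E$ is heavy-tailed and the remaining columns are Rademacher. That null has no change in mean, but it does have a change in distribution. It is natural to ask how much of the cost of heavy tails remains when the mean is the only thing that can change.

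**Definition 2 (Stationary noise).** For a class $\mathcal F$ of laws on $\mathbb R$, let $\mathcal F^{\rm st}$ be the class of laws of $E$ with independent entries such that all entries of row $j$ share a law $F_j\in\mathcal F$. The rows may have different laws. We write $F^\otimes$ for the single law under which all entries are i.i.d. from $F$.

**Definition 3 (Tail envelope).** An envelope with constant $D\ge1$ is a non-decreasing function $q$ on $[1,\infty)$ with $q(1)=1$ such that
$$q(u+1)\le Dq(u)\quad\text{and}\quad \frac{q(u)}{\sqrt u}\le D\frac{q(v)}{\sqrt v}\qquad\text{for all }1\le u\le v.\tag{2}$$
The class $\mathcal F_q$ consists of the laws with $\mathbb P(|W|>q(u))\le e^{-u}$ for all $u\ge1$.

Condition (2) says that the tail bound is at most polynomially heavy and at least as heavy as a Gaussian one. Examples are $u^{1/\alpha}$ for $\alpha\le2$, the log-normal type $e^{\sqrt u-1}$, and $e^{(u-1)/\alpha}$ for any $\alpha>0$. Laws in $\mathcal F_q$ need not be symmetric, have a density or have a mean.

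### 1.1 Main results and outline

Define
$$r_N:=\Bigl\{\sum_{i=1}^Nq\bigl(\log(ep/i)\bigr)^4\Bigr\}^{1/2},\qquad w_q:=r_{s^2\wedge p}.$$
In Section 2 we prove that, for every envelope, all $n\ge3$ and all $1\le s\le p$,
$$v^*_{\mathcal F_q^{\rm st}}\asymp v_0+w_q.\tag{3}$$
The lower bound holds for i.i.d. noise with a known law. For $n$ above a constant, the upper bound is attained by a test that does not depend on $q$.

The form of $w_q$ has a simple explanation. Suppose that about $x$ entries of a noise column have size $a$. Without stationarity, $x$ changes of size $a$ at time $t_0=1$ can pass for noise. With stationarity, the other columns reveal the expected count to within $\sqrt x$, so only $\sqrt x$ changes can hide. Each scale with $x\le s^2$ therefore hides a squared signal $\sqrt x\,a^2$, and different scales add in quadrature.

Section 3 derives the rates in Table 1, where $\bar s:=s\wedge\sqrt p$, and the exact rate under Student noise. Section 4 treats unknown sparsity. All proofs are in the Appendices.

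| Noise class | Laws may vary in time (Li et al.), up to factors of $L$ | Stationary, up to constants |
|---|---|---|
| $\mathcal G_{\alpha,K}$ | $s\log^{2/\alpha}(ep/s)\wedge\sqrt p$ | $v_0+\bar s\log^{2/\alpha}(ep/\bar s^2)$ |
| $\mathcal P_{\alpha,K}$, $\alpha\ge4$ | $s(p/s)^{2/\alpha}\wedge\sqrt p$ | $v_0+\bar s\,(p/\bar s^2)^{2/\alpha}$ |
| $\mathcal P_{\alpha,K}$, $2\le\alpha<4$ | $p^{2/\alpha}$ | $v_0+p^{2/\alpha}$ |

*Table 1: Minimax testing rates without and with stationarity.*

### 1.2 Relation to existing literature

The closest work is Li et al. (2023). To our knowledge, their upper bounds are the best available for sparse changes at unrestricted locations, even under i.i.d. noise. For $\alpha>4$, Table 1 improves on them by the factor $s^{2/\alpha}$ in their sparse regime, apart from the additive term $L$. Their tests use the variance and the tail index, and they leave adaptation to $\alpha$ open. We achieve that adaptation under stationarity.

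The rate $s(p/s)^{2/\alpha}$ first appeared in Comminges, Collier, Ndaoud and Tsybakov (2021), who observe a single vector with i.i.d. noise of unknown law. Identical distribution across coordinates therefore does not help by itself. What helps is repetition in time. Other robust high-dimensional change point tests include Yu and Chen (2022) and Jiang, Wang and Shao (2023), whose near-optimal guarantees concern changes far from the endpoints. Tang, Chen, Li and Yu (2026) study the online problem.

The ratio $p/s^2$ is familiar from Gaussian sparse detection (Baraud, 2002; Collier, Comminges and Tsybakov, 2017). For known power-law noise and signals of a common amplitude, Arias-Castro and Ying (2019) show that threshold tests need amplitude $(p/s^2)^{1/\alpha+o(1)}$, and that scan tests do better. Our lower bound shows that this amplitude limits all tests once the non-zero amplitudes may vary. Distribution-free sparse detection has been studied asymptotically, under symmetry by Arias-Castro and Wang (2017) and through permutations by Stoepker, Castro, Arias-Castro and van den Heuvel (2024).

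We borrow several tools. The dyadic grid, the pairing of early and late observations, and the prior over change locations follow Liu et al. (2021). Selecting coordinates on half of the sample follows Li et al. (2023). Projecting one half of a sample on a direction estimated from the other is as in Kim and Ramdas (2024), and calibration through symmetry goes back to Efron (1969). The lower bounds use the second moment method, with a mixture over scales as in Spokoiny (1996) for adaptation.

### 1.3 Notation

Let $[p]:=\{1,\dots,p\}$. For $x\in\mathbb R^p$, write $x(j)$ for its coordinates and $x_{(1)}\ge\dots\ge x_{(p)}$ for their ordered absolute values. Let $J_N(x)$ index the $N$ largest absolute values, with ties broken by index. Let $[x]_N$ be $x$ with the other coordinates set to zero, and put
$$R_N(x):=\Bigl(\sum_{i\le N}x_{(i)}^4\Bigr)^{1/2}.$$
Signs, medians and scalar functions act coordinatewise, and $\operatorname{sgn}(0)=0$. The median of an even number of values is the average of the two central ones. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\varepsilon$, $D$, $\alpha$ and $K$ unless stated otherwise.

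## 2 Testing under a tail envelope

Set $\delta:=\varepsilon/22$, $z(x):=\sqrt{2\log(1/x)}$ and $\pi_x:=\{\log_2(4x)\}^{-2}$. Let $\mathcal T$ be the set of powers of two in $[1,n/4]$. Let $\mathcal N$ consist of $p$ and the powers of two in $[1,p]$. Then
$$\sum_{t\in\mathcal T}\pi_t\le1,\qquad\sum_{N\in\mathcal N}\pi_N\le1,\qquad\sum_{N\in\mathcal N}N/p\le3.\tag{4}$$

### 2.1 Testing for changes near the boundary

Let $b:=\lceil400/\delta\rceil$ and suppose that $n\ge2b$. We compare the first column with the last $b-1$ columns. Let $I:=\{1\}\cup\{n-b+2,\dots,n\}$, let $\bar X$ be the average of the columns in $I$, and define $M(j)\ge0$ and $U(j)$ by
$$M(j)^2:=\sum_{i\in I}\{X_i(j)-\bar X(j)\}^2,\qquad U(j):=\{X_1(j)-\bar X(j)\}^2-M(j)^2/b.$$
Thus $M(j)^2$ measures the spread of row $j$, and $U(j)$ is the excess contribution of the first column to that spread. Put
$$A_N:=\sum_{j\in J_N(M)}U(j).$$
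The test $\phi^{\rm bd}(N,\lambda)$ rejects if $A_N>\lambda R_N(M)$, either for $X$ or for its time reversal. The vector $M$ does not depend on the order of the entries within a row, so selecting rows by $M$ creates no bias under the null.

### 2.2 Testing for changes away from the boundary

Let $Z_i:=X_i-X_{n+1-i}$. For $t\in\mathcal T$ define
$$Y_t:=\frac1{\sqrt t}\sum_{i=1}^t\operatorname{sgn}Z_i,\qquad Y_t':=\frac1{\sqrt t}\sum_{i=t+1}^{2t}\operatorname{sgn}Z_i,\qquad \hat\Delta_t:=\operatorname{median}(Z_1,\dots,Z_t).$$
For a vector $y$ computed from $Z_1,\dots,Z_t$, let
$$\psi_t(y,N,x):=\mathbb 1\bigl\{\langle[y]_N,Y_t'\rangle>z(x)\,\|[y]_N\|_2\bigr\}.$$
We use two choices of $y$. The first detects changes spread over small coordinates. The second detects changes carried by large coordinates, whose size the signs do not record. With $g(x):=x|x|$, let
$$\phi^{\rm sgn}:=\max_{t\in\mathcal T,\,N\in\mathcal N}\psi_t(Y_t,N,\delta\pi_tN/p),\qquad \phi^{\rm med}(N,x):=\max_{t\in\mathcal T}\psi_t\bigl(g(\hat\Delta_t),N,x\pi_t\bigr).$$
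With $N_s:=2s^2\wedge p$, the full test is
$$\phi_s:=\phi^{\rm bd}(N_s,1/20)\vee\phi^{\rm sgn}\vee\phi^{\rm med}(N_s,\delta).$$
It depends only on $s$ and $\varepsilon$, is invariant under rescaling of $X$, and can be computed in time $O(np\log(np))$.

**Theorem 1.** *Let $n\ge2b$. The Type I error probability of $\phi_s$ is at most $\varepsilon/2$ under every stationary noise law. For every envelope $q$,*
$$\mathcal R_{\mathcal F_q^{\rm st}}(\rho,\phi_s)\le\varepsilon\qquad\text{whenever}\quad\rho^2\ge C(v_0+w_q).$$
*For $3\le n<2b$, the same risk bound is attained by a test that depends on $q$.*

### 2.3 Minimax optimality

**Theorem 2.** *For every envelope $q$, $n\ge3$ and $s\in[p]$, there is a law $F\in\mathcal F_q$ such that $\mathcal R_{F^\otimes}(\rho)\ge1/2$ whenever $\rho^2\le c(v_0+w_q)$.*

Theorems 1 and 2 prove (3). Both conditions on $n$ in Theorem 1 are needed.

**Remark 1.** The rate (3) fails for $n=2$. Let the entries of $X$ independently equal $a:=q(\log(16p/s))$ with probability $s/(16p)$, and zero otherwise. This matrix is stationary noise from $\mathcal F_q$. It is also a random $\theta$ observed without noise. For $s$ above an absolute constant, its two columns differ in between $s/32$ and $s$ rows with probability at least $1/2$. The rate for $n=2$ is therefore at least of order $s\,q(\log(ep/s))^2$.

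**Remark 2.** A distribution-free test needs $n$ at least of order $1/\varepsilon$, which is the order of $b$. For $p=1$ it must reject the sequence $(a,0,\dots,0)$ when $a$ is large. That sequence has probability at least $1/(en)$ under i.i.d. noise distributed as $a\cdot\mathrm{Bernoulli}(1/n)$.

## 3 Testing under specific noise distributions

Comparing sums with integrals gives $w_q\asymp\bar s\log^{2/\alpha}(ep/\bar s^2)$ for $q(u)=u^{1/\alpha}$. For $q(u)=e^{(u-1)/\alpha}$ it gives $w_q\asymp w_\alpha$, where
$$w_\alpha:=\begin{cases}\bar s\,(p/\bar s^2)^{2/\alpha},&\alpha>4,\\ \sqrt{p\log(e\bar s)},&\alpha=4,\\ p^{2/\alpha},&0<\alpha<4.\end{cases}$$

### 3.1 Sub-Weibull and finite moment noise

**Theorem 3.** *There is $K_\alpha$, depending only on $\alpha$, such that for all $K\ge K_\alpha$, $n\ge3$ and $s\in[p]$, the minimax testing rates over $\mathcal G_{\alpha,K}^{\rm st}$ and $\mathcal P_{\alpha,K}^{\rm st}$ are those in the last column of Table 1. The lower bounds hold for i.i.d. noise with a known law. For $n\ge2b$, the upper bounds are attained by $\phi_s$.*

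Ignoring iterated logarithms, the sparse regime is $s<\sqrt p$ for every sub-Weibull class and for every $\alpha>4$, as it is for Gaussian noise. The gradual shrinking of the sparse regime found by Li et al. is thus caused by noise laws that vary in time. The disappearance of the sparse regime for $\alpha\le4$ persists. As an example, take $\alpha=8$, $s=p^{1/3}$ and $n$ fixed. Stationarity lowers the rate from $p^{1/2}$ to $p^{5/12}$.

### 3.2 Student noise

The least favourable laws above depend on $p$ and $s$. The next result shows that a fixed, classical law is just as hard as its envelope class.

**Theorem 4.** *Let $F$ be Student's law with $\alpha>0$ degrees of freedom. For all $n\ge3$ and $s\in[p]$,*
$$v^*_{F^\otimes}\asymp v_0+w_\alpha.$$
*For $n\ge2b$, this rate is attained by $\phi_s$.*

Hence knowing that the noise is Student improves on $\phi_s$ by at most a constant factor. For Cauchy noise the rate is of order $p^2+L$. When the noise law may vary and only $\alpha<2$ moments are bounded, the required normalised signal grows like a power of $n$ (Li et al., 2023, Section 6.3).

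## 4 Adaptation to sparsity

To remove the dependence on $s$, define
$$\phi_{\rm ad}:=\phi_p\vee\phi^{\rm bd}(1,1/20)\vee\max_{N\in\mathcal N}\Bigl\{\phi^{\rm bd}\bigl(N,z(\delta\pi_N)\bigr)\vee\phi^{\rm med}(N,\delta\pi_N)\Bigr\}.$$

**Theorem 5.** *Let $n\ge2b$. The Type I error probability of $\phi_{\rm ad}$ is at most $\varepsilon/2$ under every stationary noise law. For $s\in[p]$, put $\ell:=\log\log(16s)$ and $N^\circ:=\lceil s^2/\ell\rceil\wedge p$. For every envelope $q$, we have $\mathcal R_{\mathcal F_q^{\rm st}}(\rho,\phi_{\rm ad})\le\varepsilon$ whenever*
$$\rho^2\ge C\bigl[v_0+\{(\sqrt\ell\,r_{N^\circ}+\ell r_1)\wedge r_p\}\bigr].$$
*In particular, if $q(u)=e^{(u-1)/\alpha}$ with $\alpha>4$ and $s\le\sqrt p$, it suffices that $\rho^2\ge C\{v_0+s(p\ell/s^2)^{2/\alpha}\}$.*

**Theorem 6.** *Let the noise be i.i.d. Student with $\alpha>4$ degrees of freedom, and fix $0<\gamma_1<\gamma_2<1/2$. There is $c>0$ such that, with $\rho_s^2:=cs(p\log\log p/s^2)^{2/\alpha}$,*
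$$\inf_\phi\Bigl\{\mathbb E_0\phi+\max_{p^{\gamma_1}\le s\le p^{\gamma_2}}\ \sup_{\theta\in\Theta(p,n,s,\rho_s)}\mathbb E_\theta(1-\phi)\Bigr\}\to1$$
*as $p\to\infty$, uniformly in $n$.*

Over this range of $s$, the term $v_0$ is negligible when $L\le p^{\gamma_1}$. The price of adaptation is then exactly of order $(\log\log p)^{2/\alpha}$. There is no such price in the Gaussian model of Liu et al. (2021), or in the sparse regime of Li et al. (2023).

## 5 Discussion

Stationarity makes detection polynomially easier under polynomial tails, and it makes knowledge of the noise law unnecessary. We mention two directions that our results do not cover.

**Dependence.** We use independence across both time and coordinates. The rates for stationary but serially dependent noise, in which large values may cluster, remain open.

**Approximate stationarity.** The two columns of Table 1 are extreme cases. It would be useful to know how the rate interpolates between them when the noise law drifts slowly.

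# Appendices

Appendix A proves the upper bounds and Appendix B the lower bounds. Appendix C collects auxiliary lemmas.

## A Proofs of upper bound results

Put $\eta:=\varepsilon/8$. The terms of the sum defining $r_N^2$ are non-increasing, so $r_{N'}\le\sqrt{N'/N}\,r_N$ for $N\le N'$.

### A.1 Proof of Theorem 1

Let $M^0$ and $U^0$ be the statistics $M$ and $U$ computed from $E$, and let $\tilde E:=E_1-b^{-1}\sum_{i\in I}E_i$. Let $\mathcal H$ be the $\sigma$-field generated by the unordered values $\{E_i(j):i\in I\}$, $j\in[p]$. Given $\mathcal H$, the vector $M^0$ is fixed, the rows are independent, and $E_1(j)$ is uniform on the $b$ values of its row. Hence, given $\mathcal H$,
$$\mathbb E\tilde E(j)=\mathbb EU^0(j)=0,\qquad|\tilde E(j)|\le M^0(j),\qquad\operatorname{Var}U^0(j)\le M^0(j)^4/b,\tag{5}$$
and $U^0(j)$ lies in a fixed interval of length $M^0(j)^2$.

**Null term.** Here $M=M^0$ and $U=U^0$. Chebyshev's and Hoeffding's inequalities, applied given $\mathcal H$, yield
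$$\mathbb E\phi^{\rm bd}(N,\lambda)\le2\min\{(b\lambda^2)^{-1},e^{-\lambda^2/2}\}.\tag{6}$$
The variables $\operatorname{sgn}Z_i(j)$, $t<i\le2t$, $j\in[p]$, are independent and symmetric, and are independent of $Z_1,\dots,Z_t$. Hoeffding's inequality gives $\mathbb E\psi_t(y,N,x)\le x$. By (4), $\mathbb E\phi^{\rm sgn}\le3\delta$ and $\mathbb E\phi^{\rm med}(N,x)\le x$. Thus $\mathbb E\phi_s\le6\delta\le\varepsilon/2$.

**Alternative term.** The tests are invariant under time reversal, so assume $t_0\le n/2$. Let $S$ be the support of $\Delta$. Call $N$ *admissible* if $N=p$ or $2s\le N<p$, and put $\kappa:=s\sqrt{2/N}\,\mathbb 1\{N<p\}$. The value $N_s$ is admissible, with $\kappa\le1$ and $r_{N_s}\le\sqrt2w_q$. We treat a general admissible $N$ for later use.

Fix $t_*\ge1204$, depending only on $\varepsilon$, such that
$$z(\delta\pi_t/4)+\eta^{-1/2}\le\sqrt t/128\qquad\text{for all }t\ge t_*.\tag{7}$$

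*Case 1: $t_0<4t_*$.* Here $\|\Delta\|_2^2\ge\rho^2/(4t_*)$. Among the columns in $I$, only the first precedes the change. Expanding the squares gives
$$U(j)=U^0(j)+2\bigl(1-\tfrac2b\bigr)\Delta(j)\tilde E(j)+\bigl(1-\tfrac1b\bigr)\bigl(1-\tfrac2b\bigr)\Delta(j)^2.\tag{8}$$
The last coefficient is at least $2/9$ for every $b\ge3$. Write $J:=J_N(M)$ and $R:=R_N(M^0)$. Then
$$A_N=\sum_{j\in S}U(j)+\sum_{j\in J\setminus S}U^0(j)-\sum_{j\in S\setminus J}U(j).$$
Since $U(j)\le M(j)^2$, the last sum is at most $\kappa R$ by Lemma 9.

By (5), given $\mathcal H$, the sums $\sum_SU^0(j)$ and $\sum_S\Delta(j)\tilde E(j)$ are centred, with variances at most $R^2$ and $\|\Delta\|_2^2R$. Given $\mathcal H$ and the rows in $S$, the set $J$ is fixed and $\sum_{J\setminus S}U^0(j)$ is centred with variance at most $R^2$. Three applications of Chebyshev's inequality show that, with probability at least $1-3\eta$,
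$$A_N\ge\tfrac29\|\Delta\|_2^2-2\|\Delta\|_2\sqrt{R/\eta}-(2\eta^{-1/2}+\kappa)R\ge\tfrac15\|\Delta\|_2^2-(C+\kappa)R.\tag{9}$$

The function $R_N^{1/2}$ is a monotone norm. Since $M\le|\Delta|+M^0$ coordinatewise, $R_N(M)\le2\|\Delta\|_4^2+2R$. Since $M^0\le\sum_{i\in I}|E_i|$, Lemma 8 applied to each of these $b$ columns gives
$$\mathbb P\{R_N(M^0)\le Cr_N\}\ge1-\eta.\tag{10}$$
Therefore $\phi^{\rm bd}(N,\lambda)$ rejects with probability at least $1-4\eta$ provided that
$$\lambda\|\Delta\|_4^2\le\|\Delta\|_2^2/20\qquad\text{and}\qquad\|\Delta\|_2^2\ge C(1+\kappa+\lambda)r_N.\tag{11}$$
Both conditions hold for $N=N_s$ and $\lambda=1/20$.

*Preparation for $t_0\ge4t_*$.* Choose $t\in\mathcal T$ with $t_0/4<t\le t_0/2$. Then $t\ge t_*$ and $t\|\Delta\|_2^2\ge\rho^2/4$. For $i\le2t$, the variable $Z_i(j)-\Delta(j)$ is the difference of two independent draws from $F_j$. Let $m(j):=\mathbb E\operatorname{sgn}Z_1(j)$ and $\nu:=\sqrt t\,m$. By Lemma 10(a), $m$ vanishes off $S$, and on $S$ it has the sign of $\Delta$ and satisfies
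$$|m(j)|\ge(|\Delta(j)|\wedge1)/8.\tag{12}$$
The vector $Y_t'$ has mean $\nu$ and independent coordinates of variance at most one. By Chebyshev's inequality given $y$, the test $\psi_t(y,N,x)$ rejects with conditional probability at least $1-\eta$ on the event
$$\langle[y]_N,\nu\rangle>\{z(x)+\eta^{-1/2}\}\|[y]_N\|_2.\tag{13}$$

*Case 2: $t_0\ge4t_*$ and $\sum_{j:|\Delta(j)|\le1}\Delta(j)^2\ge\|\Delta\|_2^2/2$.* By (12), $\|\nu\|_2^2\ge\rho^2/512$. Let $N$ be the least element of $\mathcal N$ that is at least $p\wedge(2s\vee s^2/L)$. It is admissible and $N\le2(2s\vee s^2/L)$. Put $h:=\log(ep/N)$ and $\zeta:=Y_t-\nu$.

By Hoeffding's inequality, the coordinates of $\zeta/2$ satisfy the envelope $\sqrt u$. By Lemma 8 and Chebyshev's inequality, with probability at least $1-2\eta$ we have $\zeta_{(i)}^2\le C\log(ep/i)$ for all $i$, and $|\langle\zeta,\nu\rangle|\le C\|\nu\|_2$. On this event, Lemma 9 and the Cauchy–Schwarz inequality give
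$$\langle[Y_t]_N,\nu\rangle\ge\|\nu\|_2^2-C\|\nu\|_2\bigl(1+\sqrt{sh}\,\mathbb 1\{N<p\}\bigr),\qquad\|[Y_t]_N\|_2\le\|\nu\|_2+C\sqrt{Nh}.$$
Also $z(\delta\pi_tN/p)^2\le C(L+h)$. So (13) holds for the corresponding component of $\phi^{\rm sgn}$ as soon as
$$\|\nu\|_2^2\ge C\bigl\{L+h+\sqrt{(L+h)Nh}+sh\,\mathbb 1\{N<p\}\bigr\}.$$
It remains to bound the expression in braces by $Cv_0$. If $s\ge\sqrt{pL}$, then $N=p$ and $h=1$, and it is at most $C(L+\sqrt{pL})\lesssim v_0$. Otherwise $N\ge s^2/L$, so $sh\le s\log(epL/s^2)\lesssim v_0$. The upper bound on $N$ then gives $\sqrt{LNh}\lesssim\sqrt{Lsh}+s\sqrt h\lesssim v_0$ and $\sqrt N\,h\lesssim sh\lesssim v_0$.

*Case 3: $t_0\ge4t_*$ and $\sum_{j:|\Delta(j)|>1}\Delta(j)^2>\|\Delta\|_2^2/2$.* Write $\hat\Delta_t=\Delta+\xi$ and $R:=R_N(\xi)$. The coordinates of $\xi$ are independent and symmetric. By Lemmas 10(b) and 8,
$$\mathbb P\{tR_N(\xi)\le Cr_N\}\ge1-\eta.\tag{14}$$
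For real $d$ and $x$, the difference $g(x+d)-g(x)=\int_x^{x+d}2|u|\,du$ has the sign of $d$ and modulus at least $d^2/2$. With (12), this gives
$$\sum_{j\in S}\{g(\hat\Delta_t(j))-g(\xi(j))\}m(j)\ge\|\Delta\|_2^2/32.$$
Given $|\xi|$, the sum $\sum_Sg(\xi(j))m(j)$ is centred with variance at most $R^2$. By Lemma 9, the coordinates in $S\setminus J_N(\hat\Delta_t)$ contribute at most $\kappa R$ to $\langle g(\hat\Delta_t),m\rangle$. Thus, with probability at least $1-\eta$,
$$\langle[g(\hat\Delta_t)]_N,m\rangle\ge\|\Delta\|_2^2/32-(\eta^{-1/2}+\kappa)R.$$
Moreover, $\|[g(\hat\Delta_t)]_N\|_2=R_N(\hat\Delta_t)\le2\|\Delta\|_4^2+2R$. Put $\lambda':=\{z(x\pi_t)+\eta^{-1/2}\}/\sqrt t$. By (13) and (14), $\phi^{\rm med}(N,x)$ rejects with probability at least $1-3\eta$ provided that
$$\lambda'\|\Delta\|_4^2\le\|\Delta\|_2^2/128\qquad\text{and}\qquad t\|\Delta\|_2^2\ge C(1+\kappa+\lambda')r_N.\tag{15}$$
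By (7), both conditions hold for $N=N_s$ and $x=\delta$.

In each case the Type II error probability is at most $4\eta=\varepsilon/2$.

**Short sequences.** If $3\le n<2b$, compute $A_{N_s}$ with three columns in place of $b$. Reject if it exceeds $C'r_{N_s}$ for $X$ or its reversal. By (5) and (10), the Type I error probability is at most $4\eta$ for $C'$ large. Under the alternative, $t_0\le n/2<n-1$, so (9) holds, and $\|\Delta\|_2^2\ge\rho^2/(2b)$. By (9) and (10), the Type II error probability is at most $4\eta$ when $\rho^2\ge Cw_q$. ∎

### A.2 Proof of the upper bounds in Theorems 3 and 4

After rescaling by a constant, Markov's inequality places $\mathcal G_{\alpha,K}$ in $\mathcal F_q$ with $q(u)=u^{1/\alpha}$. Likewise, $\mathcal P_{\alpha,K}$ and Student's law lie in $\mathcal F_q$ with $q(u)=e^{(u-1)/\alpha}$ after rescaling. Theorem 1 then gives every upper bound except that for $\mathcal P_{4,K}$.

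In the proof of Theorem 1, $r_N$ enters only through (10) and (14). Under $\mathcal P_{4,K}$ we have $\mathbb EM^0(j)^4\le C$. Lemma 10(b) bounds the tail of $\sqrt t\,|\xi(j)|$ by $Cx^{-8}$, so $\mathbb E\{t^2\xi(j)^4\}\le C$. Since $R_N(x)^2\le\|x\|_4^4$, Markov's inequality gives (10) and (14) with $\sqrt p$ in place of $r_N$. The resulting rate is $v_0+\sqrt p$. ∎

### A.3 Proof of Theorem 5

**Null term.** By (4), (6) and the bounds following (6), $\mathbb E\phi_{\rm ad}\le6\delta+2\delta+2\delta+\delta=\varepsilon/2$.

**Alternative term.** If $\rho^2\ge C(v_0+r_p)$, apply Theorem 1 to $\phi_p$. So suppose that $\rho^2\ge C(v_0+\sqrt\ell\,r_{N^\circ}+\ell r_1)$. Case 2 of Section A.1 is unchanged, because $\phi_p\ge\phi^{\rm sgn}$. Set $\tau:=1$ in Case 1 and $\tau:=t$ in Case 3, so that $\tau\|\Delta\|_2^2\gtrsim\rho^2$.

Let $N$ be the least element of $\mathcal N$ that is at least $p\wedge(2s\vee s^2/\ell)$. Then $N$ is admissible, $N\lesssim N^\circ$ and $\kappa\le\sqrt{2\ell}$. For the components of $\phi_{\rm ad}$ indexed by $N$, both $\lambda$ and $\lambda'$ are at most $C\sqrt\ell$. Since $\|\Delta\|_4^2\le\|\Delta\|_\infty\|\Delta\|_2$, condition (11) or (15), as appropriate, holds if $\|\Delta\|_\infty\le c\|\Delta\|_2/\sqrt\ell$ for a small constant $c$.

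Otherwise $\tau\|\Delta\|_\infty^2\gtrsim\rho^2/\ell$, which is as large a multiple of $r_1$ as we wish. We then use the components with $N=1$.

In Case 1, (10) gives $\|M^0\|_\infty\le\|\Delta\|_\infty/100$ with probability at least $1-\eta$. Since $\sqrt{2/3}\,|\Delta|-M^0\le M\le|\Delta|+M^0$, the selected row $j$ has $|\Delta(j)|\ge\|\Delta\|_\infty/2\ge50M^0(j)$. By (8), $U(j)\ge\Delta(j)^2/6>M(j)^2/20$. Hence $\phi^{\rm bd}(1,1/20)$ rejects.

In Case 3, (14) gives $\|\xi\|_\infty\le\|\Delta\|_\infty/4$ with probability at least $1-\eta$. The selected row then has $|\Delta(j)|\ge\|\Delta\|_\infty/2>1/2$, and $\hat\Delta_t(j)$ has the sign of $\Delta(j)$. By (12), $|\nu(j)|\ge\sqrt t/16$. By (7), condition (13) holds for the component of $\phi^{\rm med}(1,\delta/4)$ at $t$.

The last claim of the theorem follows from $r_N\asymp\sqrt N(p/N)^{2/\alpha}$ and $\ell\lesssim s^{1-4/\alpha}$. ∎

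## B Proofs of lower bound results

We use two standard facts. For any prior on $\theta$, the risk of a test is at least one, minus the total variation distance between the null and the mixture, minus the prior mass outside the alternative. Also, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

### B.1 A general lower bound

Say that $F$ *hides* a finite family $(a_k,\omega_k)$ of pairs of positive numbers if the following holds. The law $F$ is that of a sum $W_*+\sum_kW_k$ of independent variables, and for each $k$ there is a variable $V_k\ge a_k$, independent of $W_k$, with
$$\chi^2(W_k+V_k\,\|\,W_k)\le1/\omega_k.$$

**Proposition 7.** *Suppose that $F$ hides $(a_k,\omega_k)$. Let $1\le x_k\le p\omega_k$ and $\sum_kx_k\le s^2$, and put $v:=(\sum_kx_ka_k^4)^{1/2}$. Then $\mathcal R_{F^\otimes}(\rho)\ge1/2$ for $\rho^2\le v/320$.*

*Proof.* Take $\theta=(\Delta,0,\dots,0)$, whose normalised squared signal is at least $\|\Delta\|_2^2/2$. We build $\Delta(j)$ by adding independent copies of the $V_k$ to the summands $W_k$ of $E_1(j)$. Revealing the summands separately can only increase the total variation distance from $\theta=0$. Let $a:=\max_ka_k$.

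Suppose first that $v\le160a^2$. Take $k$ with $a_k=a$, and add $V_k$ in one uniformly chosen row. Then $\chi^2\le1/(p\omega_k)\le1$ and $\|\Delta\|_2^2/2\ge a^2/2\ge v/320$, which proves the claim.

Now let $v>160a^2$, and put $y_k:=x_ka_k^2/(4v)$. Then
$$\sum_ky_k^2/x_k=1/16,\qquad\sum_ky_ka_k^2=v/4,\qquad\sum_ky_k\le s/4,$$
the last by Cauchy–Schwarz. Let $\Delta(j):=\sum_kB_{jk}V_{jk}$, with independent $B_{jk}\sim\mathrm{Bernoulli}(y_k/p)$ and independent copies $V_{jk}$ of $V_k$. By independence over $(j,k)$,
$$1+\chi^2\le\prod_k\Bigl(1+\frac{y_k^2}{p^2\omega_k}\Bigr)^p\le e^{1/16},$$
so $\mathrm{TV}\le0.13$. Markov's inequality gives $\mathbb P(\|\Delta\|_0>s)\le1/4$. Finally, $\|\Delta\|_2^2\ge\sum_{j,k}B_{jk}a_k^2$, and this sum has mean $v/4$ and variance at most $a^2v/4$. Hence $\mathbb P(\|\Delta\|_2^2<v/8)\le16a^2/v\le0.1$. For $\rho^2\le v/16$, the risk is at least $1-0.13-0.25-0.1>1/2$. ∎

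### B.2 Proof of Theorem 2

By (2), $q(u)\ge\sqrt u/D$, so $N(0,1/(4D^2))\in\mathcal F_q$. The lower bound $cv_0$ then follows from the Gaussian rate (1). It suffices to find a second law giving $cw_q$, since we may use whichever of the two laws gives the larger bound. If $p<e^3$, then $w_q\lesssim1\lesssim v_0$, so assume $p\ge e^3$.

Let $H\ge0$ be the largest integer with $\sum_{h=0}^He^h\le s^2$ and $H\le\log p-3$. Then $e^H\asymp s^2\wedge p$. Let $\mathcal U:=\{\log p-2-h:h=0,\dots,H\}$. Grouping the indices $i\in[e^h,e^{h+1})$ and using (2), we obtain
$$w_q^2\lesssim\sum_{u\in\mathcal U}pe^{-u-2}q(u)^4.$$
Let $u_1:=\min\mathcal U$, and let $u_{k+1}$ be the least $u\in\mathcal U$ with $q(u)\ge2q(u_k)$, for as long as one exists. Put $\omega_k:=e^{-u_k-2}$ and $x_k:=p\omega_k$. Then $x_k\ge1$ and $\sum_kx_k\le s^2$. From $u_k$ up to the next selected point, $q$ stays below $2q(u_k)$ on $\mathcal U$ and the weights decay geometrically. Therefore $w_q^2\lesssim\sum_kx_kq(u_k)^4$.

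Let $F$ be the law of $c\sum_kq(u_k)\Gamma_{u_k}$ from Lemma 11(b), so that $F\in\mathcal F_q$. By Lemma 11(a), it hides $(cq(u_k),\omega_k)$ with the constants $V_k=cq(u_k)$. Proposition 7 completes the proof. ∎

### B.3 Proof of the lower bounds in Theorem 3

The standard Gaussian law lies in both classes when $K_\alpha$ is large, which gives the term $v_0$. Again assume $p\ge e^3$, and take $q$ as in Section A.2. Let $u:=\max\mathcal U$ for $\mathcal P_{\alpha,K}$ with $\alpha<4$, and $u:=\min\mathcal U$ otherwise.

By Lemma 11, $q(u)\Gamma_u$ has bounded $\alpha$-th moment in the polynomial case and bounded sub-Weibull norm in the other case, with bounds depending only on $\alpha$. For small $c$, the variance of $cq(u)\Gamma_u$ is therefore at most one. Centre this variable and add an independent centred Gaussian variable to make the variance one. The resulting law belongs to the class for $K\ge K_\alpha$, and it hides the single pair $(cq(u),e^{-u-2})$.

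Proposition 7 with $x=pe^{-u-2}$ gives a lower bound of order $\sqrt x\,q(u)^2$. For $u=\max\mathcal U$ this is of order $p^{2/\alpha}$. For $u=\min\mathcal U$ it is of order $\bar s\,q(\log(ep/\bar s^2))^2$, as required. ∎

### B.4 Proof of the lower bound in Theorem 4

**The term $w_\alpha$.** Student's law is infinitely divisible (Grosswald, 1976). An infinitely divisible law with regularly varying tails is tail-equivalent to its Lévy measure $\Lambda$ (Hult and Lindskog, 2006). Thus $\Lambda((x,\infty))\sim\mathbb P(W>x)\sim c_\alpha x^{-\alpha}$, and there are $k_0$ and $c_1>0$ such that
$$\Lambda_k:=\Lambda((2^k,2^{k+1}])\ge\omega_k:=c_12^{-\alpha k}\qquad\text{for }k\ge k_0.$$
Let $W_k$ be the compound Poisson component made of the jumps in $(2^k,2^{k+1}]$, and let $V_k$ be one further such jump. If $P$ is Poisson with mean $\Lambda_k$, the likelihood ratio of $P+1$ to $P$ at $i$ is $i/\Lambda_k$. Hence $\chi^2(P+1\,\|\,P)=1/\Lambda_k$. By data processing, $F$ hides every finite subfamily of $(2^k,\omega_k)_{k\ge k_0}$.

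Suppose that $p\omega_{k_0}\ge1$. Let $k_1$ be the largest $k$ with $p\omega_k\ge1$, and put $x_k:=2^{\alpha(k_1-k)}\le p\omega_k$. Let $k_2\in[k_0,k_1]$ be the least integer with $\sum_{k=k_2}^{k_1}x_k\le s^2$. Then $x_{k_2}\asymp s^2\wedge p$ and $2^k\asymp(p/x_k)^{1/\alpha}$, so
$$\sum_{k=k_2}^{k_1}x_k2^{4k}\asymp p^{4/\alpha}\sum_{k=k_2}^{k_1}x_k^{1-4/\alpha}\asymp w_\alpha^2.$$
Proposition 7 gives the lower bound $cw_\alpha$. If $p\omega_{k_0}<1$, then $w_\alpha\asymp1$. In that case shift one entry of the first column by a small constant, and use the continuity of translation in $L^1$.

**The term $v_0$.** For bounded $n$ we have $v_0\lesssim w_\alpha$, so let $n$ be large. Let $H$ be the number of integers $k$ with $\sqrt n\le4^k\le n/2$. Then $H\ge9$ and $\log H\asymp L$.

Assume first that $p\le s^2L$, and put $B:=\lfloor p/s\rfloor$. Draw $k$ uniformly from these $H$ integers. In each of $s$ disjoint blocks of $B$ coordinates, place one random sign at a uniform position, and call the resulting vector $\sigma$. Let the first $4^k$ columns of $\theta$ equal $\beta2^{-k}\sigma$, and let the others vanish. The normalised squared signal is at least $s\beta^2/2$.

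Write each noise entry as $G/\sqrt T$, with $G$ standard Gaussian and $T\sim\chi^2_\alpha/\alpha$ independent, and reveal all the variables $T$. For independent draws $\theta,\theta'$ from the prior,
$$1+\chi^2=\mathbb E\prod_{i,j}\mathbb E_T\exp\{T\theta_i(j)\theta_i'(j)\}.$$
There is $x_0\in(0,1]$ such that $\mathbb Ee^{xT}\le e^{x+Cx^2}$ for $|x|\le x_0$. Put $x:=\beta^22^{-k-k'}$ and $y:=4^{k\wedge k'}x=\beta^22^{-|k-k'|}$. Suppose that $\beta^2\le x_0\sqrt n$, so that $x\le x_0$.

After averaging over signs, a row in the support of both $\sigma$ and $\sigma'$ contributes at most $e^{Cxy}\cosh y$. Since $xy\le y\wedge y^2\le3\log\cosh y$, this is at most $\cosh(C_1y)$ for a constant $C_1$. Therefore
$$1+\chi^2\le\mathbb E\,\Psi\bigl(C_1\beta^22^{-|k-k'|}\bigr),\qquad\Psi(y):=\Bigl(1+\frac{\cosh y-1}{B}\Bigr)^s.$$
Choose $\beta$ so that $\Psi(C_1\beta^2)=\sqrt H$. As $\Psi$ is convex and $\Psi(0)=1$, we get $\chi^2\le\sqrt H\,\mathbb E2^{-|k-k'|}\le3/\sqrt H\le1$.

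This choice means that $\cosh(C_1\beta^2)=1+B(H^{1/(2s)}-1)$. Since $\operatorname{arccosh}(1+a)\asymp\log(1+\sqrt a)$, it gives
$$\beta^2\asymp L/s+\log(1+\sqrt{pL}/s)=v_0/s.$$
In particular $\beta^2\lesssim L$, so $\beta^2\le x_0\sqrt n$ does hold for large $n$. This proves the lower bound $cv_0$.

If $p>s^2L$, apply the same argument to the first $s$ rows alone to obtain the lower bound $cL$. The rest of $v_0$ is at most $s\log(1+p/s^2)\lesssim w_\alpha$. ∎

### B.5 Proof of Theorem 6

Use $W_k$, $V_k$ and $\omega_k$ from Section B.4. Put $y_k:=(p\omega_k\log\log p/2)^{1/2}$ and $s_k:=\lceil2y_k\rceil$. The number $H$ of indices $k\ge k_0$ with $p^{\gamma_1}\le s_k\le p^{\gamma_2}$ is of order $\log p$. Draw $k$ uniformly among them. Set $\theta=(\Delta,0,\dots,0)$, where $\Delta(j)=B_jV_{jk}$ and the $B_j$ are independent $\mathrm{Bernoulli}(y_k/p)$ variables.

With probability $1-o(1)$, we have $y_k/2\le\|\Delta\|_0\le s_k$. On this event,
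$$\|\Delta\|_2^2\ge4^ky_k/2\asymp s_k(p\log\log p/s_k^2)^{2/\alpha},$$
so $\theta\in\Theta(p,n,s_k,\rho_{s_k})$ when $c$ is small.

Reveal the summands as in Proposition 7. The likelihood ratios for different $k$ depend on different summands, so they are independent under the null. Each has second moment at most $\exp\{y_k^2/(p\omega_k)\}=\sqrt{\log p}$. The mixture therefore has $\chi^2\le\sqrt{\log p}/H\to0$. ∎

## C Auxiliary results

**Lemma 8.** *Let $\xi\in\mathbb R^p$ have independent coordinates with laws in $\mathcal F_q$, and let $\eta'\in(0,1)$. With probability at least $1-\eta'$, we have $\xi_{(i)}\le Cq(\log(ep/i))$ for all $i\in[p]$, where $C$ depends only on $D$ and $\eta'$.*

*Proof.* For an integer $k\ge1$, a union bound over sets of $i$ coordinates gives
$$\mathbb P\bigl\{\xi_{(i)}>q(\log(ep/i)+k)\bigr\}\le\binom pi\Bigl(\frac{i}{ep}\Bigr)^ie^{-ki}\le e^{-ki}.$$
Choose $k$ with $\sum_{i\ge1}e^{-ki}\le\eta'$, and use $q(u+k)\le D^kq(u)$. ∎

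**Lemma 9.** *Let $x,x^0\in\mathbb R^p$ agree outside a set $S$ with $|S|\le s$, and let $N$ be admissible. Then $|x(j)|\le x^0_{(\lceil N/2\rceil)}$ for every $j\notin J_N(x)$, and*
$$\sum_{j\in S\setminus J_N(x)}x(j)^2\le\kappa R_N(x^0).$$

*Proof.* There is nothing to prove if $N=p$. Otherwise $J_N(x)\setminus S$ has at least $N-s\ge N/2$ elements $i$, and each satisfies $|x^0(i)|=|x(i)|\ge|x(j)|$. This proves the first claim. It also gives $(N/2)\,x(j)^4\le R_N(x^0)^2$, and hence the second. ∎

**Lemma 10.** *Let $Z=W-W'$, where $W$ and $W'$ are independent with a common law in $\mathcal F_q$.*

*(a) The function $f(x):=\mathbb E\operatorname{sgn}(x+Z)$ is odd, and $f(x)\ge(x\wedge1)/8$ for $x>0$.*

*(b) If $t\ge1204$ is even and $\xi$ is the median of $t$ independent copies of $Z$, then $\mathbb P\{\sqrt t\,|\xi|>70Dq(u)\}\le e^{-2u}$ for all $u\ge1$.*

*Proof.* (a) Since $Z$ is symmetric, $f$ is odd and $f(x)=\mathbb P(-x<Z\le x)$ for $x>0$. For $x\le1$, cover $[-1,1]$ by at most $3/x$ disjoint half-open intervals of length $x$. By Cauchy–Schwarz, $W$ and $W'$ fall in the same interval with probability at least $(1-e^{-1})^2x/3\ge x/8$. Monotonicity handles $x>1$.

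(b) Suppose that $u\le t/400$, and put $x:=20\sqrt{u/t}\le1$. If $\xi>x$, then $\sum_i\operatorname{sgn}(x-Z_i)\le0$, whereas this sum has mean $tf(x)$. By (a), Hoeffding's inequality and symmetry,
$$\mathbb P(|\xi|>x)\le2e^{-tx^2/128}\le e^{-2u}.$$
Also $\sqrt t\,x=20\sqrt u\le20Dq(u)$.

Suppose that $u>t/400$, and put $v:=3+4u/t\le1204u/t\le u$. If $|\xi|>2q(v)$, then at least $t/2$ of the $|Z_i|$ exceed $2q(v)$. This has probability at most $2^t(2e^{-v})^{t/2}\le e^{-2u}$. By (2), $2\sqrt t\,q(v)\le2D\sqrt{tv/u}\,q(u)\le70Dq(u)$. ∎

**Lemma 11.** *For $u\ge1$, let $\Gamma_u$ take values in $\{0,1,2,\dots\}$, with $\mathbb P(\Gamma_u\ge i)=e^{-uc_i}$ for $i\ge1$, where $c_i:=(3/2)^{i-1}$.*

*(a) We have $\chi^2(\Gamma_u+1\,\|\,\Gamma_u)\le e^{u+2}$, and $\mathbb E\Gamma_u^\alpha\le C_\alpha e^{-u}$ for every $\alpha>0$.*

*(b) Let $1\le u_1<u_2<\cdots$ be a finite sequence with $u_{k+1}\ge u_k+1$ and $q(u_{k+1})\ge2q(u_k)$. If the $\Gamma_{u_k}$ are independent, then the law of $c\sum_kq(u_k)\Gamma_{u_k}$ belongs to $\mathcal F_q$, for some $c>0$ depending only on $D$.*

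*Proof.* (a) For $i\ge1$ we have $\mathbb P(\Gamma_u=i)=e^{-uc_i}(1-e^{-uc_i/2})\ge e^{-uc_i}/3$. Hence
$$\sum_{i\ge1}\frac{\mathbb P(\Gamma_u=i-1)^2}{\mathbb P(\Gamma_u=i)}\le3\Bigl(e^u+\sum_{i\ge1}e^{-c_i/2}\Bigr)\le3(e^u+2)\le e^{u+2}.$$
Also $\mathbb E\Gamma_u^\alpha\le e^{-u}\sum_{i\ge1}i^\alpha e^{1-c_i}$.

(b) Fix $u\ge1$ and put $v:=u+2$. Let $k_*$ be the number of indices with $u_k\le v$. For $k\le k_*$, put $d_k:=k_*-k$, and let $i_k$ be the least $i\ge1$ with $u_kc_i\ge v+d_k$. Consider the event that $\Gamma_{u_k}<i_k$ for all $k\le k_*$ and $\Gamma_{u_k}=0$ for all $k>k_*$. Its complement has probability at most $2e^{-v}/(1-e^{-1})\le e^{-u}$.

For $k\le k_*$, put $Q_k:=q(v)/q(u_k)$. Then $Q_k\ge2^{d_k}\ge1+d_k$, and $v/u_k\le D^2Q_k^2$ by (2). It follows that
$$i_k-1\le1+\log_{3/2}\frac{v+d_k}{u_k}\le1+\log_{3/2}(D^2Q_k^3)\le C\sqrt{Q_k}.$$
On the event above, therefore,
$$\sum_kq(u_k)\Gamma_{u_k}\le Cq(v)\sum_{k\le k_*}2^{-d_k/2}\le C'q(u),$$
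where $C'$ depends only on $D$. Take $c=1/C'$. ∎
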